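# Exact tracking of linear projections for the Navier–Stokes equations with a localized control, on the torus and in planar domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the incompressible Navier–Stokes equations driven by a force supported in an arbitrarily small open set. We ask whether the projection of the velocity on a finite-dimensional space $W$ can be made equal to a given smooth signal at every instant. For the Stokes system this is false in general. We prove that for the nonlinear system every smooth signal can be followed exactly, in two settings. The first is the torus of dimension two or three, with $W$ made of smooth divergence-free fields of zero mean. The second is a bounded smooth planar domain with no-slip walls, with $W$ made of smooth divergence-free fields supported in a compact set which neither disconnects the domain nor contains the control region. The initial state is part of the construction. Using known global controllability results, one can also start from any smooth state, follow the signal on any compact subinterval of $(0,T)$, and stop at rest at time $T$.

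## 1 Introduction

This article concerns linear constraints on the trajectories of
$$
\partial_t y+(y\cdot\nabla)y-\Delta y+\nabla p=u,\qquad \operatorname{div}y=0\qquad\text{in }(0,T)\times\Omega, \tag{1.1}
$$
where the control $u$ is supported in a non-empty open set $\omega\subset\Omega$. The constraints involve a finite-dimensional space $W$ of smooth divergence-free fields and the $L^2$-orthogonal projection $\mathbb P_W$ on it. We work in one of the following settings.

* **(S1)** $\Omega=(\mathbb R/L\mathbb Z)^d$ with $L>0$ and $d\in\{2,3\}$, and the elements of $W$ have zero mean.
* **(S2)** $\Omega\subset\mathbb R^2$ is bounded, connected and smooth, and (1.1) is completed with $y=0$ on $\partial\Omega$. The elements of $W$ are supported in a compact set $K\subset\Omega$ such that $\Omega\setminus K$ is connected and $\omega\not\subset K$.

In (S2), each $w\in W$ is of the form $\nabla^\perp\phi$ with $\phi$ supported in $K$. Thus $\mathbb P_Wy$ is a list of weighted averages of the vorticity, taken for instance over disjoint discs far from $\omega$.

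A *smooth controlled trajectory* is a smooth solution $(y,p,u)$ on $[0,T]\times\overline\Omega$ such that $u$ vanishes outside a compact subset of $\omega$.

**Exact tracking problem.** Given $w_*\in C^\infty([0,T];W)$, is there a smooth controlled trajectory with
$$
\mathbb P_W\,y(t)=w_*(t)\qquad\text{for all }t\in[0,T]\ ? \tag{1.2}
$$

For linear systems $y'=Ay+Bu$, Ervedoza [5] studied constraints $\mathbb P_{\mathscr W}y=w_*$, where $\mathscr W$ is a closed space of trajectories. He identified the relevant unique continuation property: a solution of $z'+A^*z\in\mathscr W$ with $B^*z=0$ has to vanish. This property is necessary for approximate controllability under the constraint, and sufficient when $\mathscr W$ is finite-dimensional.

Problem (1.2) corresponds to the infinite-dimensional space $\mathscr W=L^2(0,T;W)$, and for the Stokes system it meets two obstructions.

First, let $z\ne0$ be a smooth divergence-free field supported in a small ball away from $\overline\omega$. Every controlled Stokes flow satisfies
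$$
\frac{d}{dt}\langle y,z\rangle=\langle y,\Delta z\rangle .
$$
If $z,\Delta z\in W$, unique continuation fails and two components of the signal are tied to each other.

Second, the vorticity of a Stokes flow solves the heat equation outside $\overline\omega$. Even the single output $\langle y,z\rangle$ is therefore of Gevrey class 2 for $t>0$.

We show that the convective term removes both obstructions.

**Theorem 1.1 (Exact tracking on the torus).** *Assume (S1). For every $T>0$ and $w_*\in C^\infty([0,T];W)$, there is a smooth controlled trajectory satisfying (1.2). The same holds on $[0,\infty)$ if $w_*$ and $w_*'$ are bounded.*

**Theorem 1.2 (Exact tracking with no-slip walls).** *Assume (S2). For every $T>0$ and $w_*\in C^\infty([0,T];W)$, there is a smooth controlled trajectory satisfying (1.2).*

These statements require no unique continuation hypothesis, no smallness of the signal and no regularity beyond $C^\infty$. The initial state is produced by the proofs, but it can be reached from any other one.

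**Corollary 1.3 (Null controllability with an exact tracking constraint).** *Assume (S1) or (S2). Let $0<t_1<t_2<T$ and $w_*\in C^\infty([t_1,t_2];W)$. Let $y_0$ be smooth and divergence-free, vanishing on $\partial\Omega$ in case (S2). There are a control $u\in L^2((0,T)\times\omega)$ and a strong solution of (1.1) such that*
$$
y(0)=y_0,\qquad \mathbb P_Wy(t)=w_*(t)\ \text{ for all }t\in[t_1,t_2],\qquad y(T)=0 .
$$

*Proof.* We use the following known result. Given a smooth controlled trajectory $Y$ on $[a,b]$ and a smooth admissible datum at time $a$, some control supported in $\omega$ produces a strong solution with $y(b)=Y(b)$. This is due to Coron–Fursikov [4] and Fursikov–Imanuvilov [6] on the torus, and to Huang–Liu–Zhuo [10, Theorem 4] with no-slip walls.

Extend $w_*$ smoothly to $[0,t_2]$ and let $Y$ be given by Theorem 1.1 or 1.2. Steer $y_0$ to $Y(t_1)$, follow $Y$ until $t_2$, then steer $Y(t_2)$ to $0$. ∎

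One cannot take $t_1=0$ in general; see Section 5.2.

Linear constraints on trajectories go back to Lions' sentinels [14]. For semilinear heat equations, Mophou and Nakoulima [15] impose finitely many of them, assuming that the weights are linearly independent on the control region. Exact tracking for the heat equation is tied to Gevrey classes [12, 1].

For (1.1), the results we know of are of other kinds. Shirikyan [18] prescribes a finite-dimensional projection at the final time. Nersesyan [16] and Rissel–Tucsnak [17] obtain approximate tracking in relaxed norms, respectively for (1.1) with non-localized forces and for systems with quadratic nonlinearities. The recent solutions of Lions' global controllability problem [10, 13] prescribe the final state. Chowdhury and Ervedoza [2], whose work motivated [5], use the quadratic term to act on directions missed by the linearized system. Closest in spirit is the work of Glass, Kolumbán and Sueur [8], who make rigid bodies in a perfect fluid follow given paths exactly, by means of potential flows chosen by feedback. We are not aware of an earlier exact tracking result for (1.1) with outputs located outside the control region.

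The proofs use classical tools: potential flows as in Coron's return method [3], Runge approximation as in [7], transport of the velocity as a one-form as in [10, 13], and feedback linearization [11]. They rest on two further constructions.

* A fast uniform stream carries thin tubes of vorticity through the torus. Potential flows invisible to $\mathbb P_W$ deform these tubes instantaneously, and so imitate a body force in a weak norm. We choose this force so that the dynamics left over by the constraint is stable, whatever the size of the signal.
* In the plane, a large potential flow $\nabla h$, almost zero near the wall and near $K$, pins the vorticity to prescribed values in the rest of the domain. The barrier used to prove this is $e^h$. It allows us to transplant the solution from the torus into $\Omega$.

**Outline.** Section 2 recalls the Runge property. Theorems 1.1 and 1.2 are proved in Sections 3 and 4. Section 5 contains comments and open problems.

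## 2 Potential flows

Fix an orthonormal basis $w_1,\dots,w_N$ of $W$ and set
$$
\Lambda y=(\langle y,w_i\rangle)_{i\le N},\qquad \gamma=\Lambda w_* .
$$
Then (1.2) reads $\Lambda y=\gamma$. In the plane, $a^\perp=(-a_2,a_1)$.

Let $B$ be a small open ball with $\overline B\subset\omega$. We denote by $\mathscr P$ the space of smooth divergence-free fields, tangent to $\partial\Omega$, which coincide with a gradient $\nabla h$ outside a compact subset of $B$. Here $h\in C^\infty(\overline\Omega)$, and we call it a potential of the field. On the torus, $\partial\Omega=\emptyset$.

**Lemma 2.1.** *Let $F\subset\overline\Omega$ be a compact set containing $\partial\Omega$, such that $\Omega\setminus F$ is connected and meets $B$. Let $\chi$ be harmonic near $F$ and locally constant near $\partial\Omega$. For every $k$, $\chi$ is a limit in $C^k(F)$ of potentials of elements of $\mathscr P$.*

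*Proof.* Choose a connected open set $G\Subset\Omega\setminus F$ meeting $B$, so large that $\chi$ is harmonic near $\overline\Omega\setminus G$. Extend $\chi$ smoothly inside $G$.

Consider the functions $h$ with $\partial_nh=0$ and $\Delta h\in C_c^\infty(B\cap G)$. Since $\int\Delta h=0$, the function $\Delta h$ is the divergence of a field in $C_c^\infty(B)$. So $h$ is a potential.

Let $f\in L^2(\Omega\setminus G)$ be orthogonal to all these $h$. Then $\int f=0$, and we can solve $\Delta z=f$, $\partial_nz=0$. The function $z$ is orthogonal to the mean-zero elements of $C_c^\infty(B\cap G)$, hence constant on $B\cap G$. Being harmonic in $G$, it is constant there, say zero. Therefore $\int f\chi=\int z\Delta\chi=0$.

Thus $\chi$ is a limit of potentials in $L^2(\Omega\setminus G)$. Elliptic estimates give the convergence in $C^k(F)$. ∎

## 3 The torus: Proof of Theorem 1.1

### 3.1 Main steps of the proof

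After extending $\gamma$, we may work on $[0,\infty)$ with
$$
\Gamma:=1+\sup(|\gamma|+|\gamma'|)<\infty .
$$
Let $\mathbb Pm=m-\nabla\Delta^{-1}\operatorname{div}m$, so that $\Lambda\mathbb P=\Lambda$. Set
$$
\mathcal L_Pm=(P\cdot\nabla)m+\sum_k m_k\nabla P_k=\nabla(P\cdot m)+(\operatorname{curl}m)\times P. \tag{3.1}
$$
For $d=2$ the last term means $(\operatorname{curl}m)P^\perp$.

Fix a unit vector $e$ with rationally independent coordinates, and $\sigma\in C_c^\infty(\omega;[0,1])$ equal to $1$ on $\overline B$. Let
$$
\mathcal A=e\cdot\nabla+\sigma,\qquad S(s)=\exp(-s\mathcal A).
$$
Every mean-zero trigonometric polynomial is of the form $e\cdot\nabla g$. Approximating $\sigma$ minus its mean by such a polynomial, we find a smooth $g$ with $\sigma-e\cdot\nabla g\ge c_0>0$. With $\rho=\exp(2g)$,
$$
\int\rho\,\mathcal Ar\cdot r\ge c_0\int\rho|r|^2. \tag{3.2}
$$
Equip $H^k$ with the scalar product $(r,r')_k=\sum_{|\alpha|\le k}\delta_k^{2|\alpha|}\int\rho\,\partial^\alpha r\cdot\partial^\alpha r'$, and write $|\cdot|_k$ for its norm. If $\delta_k$ is small, the commutators with $\sigma$ are absorbed, and
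$$
(\mathcal Ar,r)_k\ge\tfrac{c_0}2|r|_k^2. \tag{3.3}
$$
Hence $S(s)$ decays exponentially on every $H^k$. Replacing $e$ by $-e$, so does its $L^2$-adjoint $S(s)^*$.

To a family of vector fields $f=(f_1,\dots,f_N)$ we associate the matrix kernel
$$
\mathsf k(s)=\big(\langle f_j,S(s)^*w_i\rangle\big)_{i,j},\qquad s\ge0 .
$$
We call $f$ *admissible* if $\mathsf k(0)$ is invertible and there is $C$ such that
$$
\|\theta\|_{L^\infty(0,s)}\le C\|(\partial_s+1)(\mathsf k*\theta)\|_{L^\infty(0,s)} \tag{3.4}
$$
for all $s>0$ and all continuous $\theta:[0,s]\to\mathbb R^N$.

**Lemma 3.1.** *There exist a smooth field $m_0$, fields $P_1,\dots,P_N\in\mathscr P$ and a smooth admissible family $f$ such that $\Lambda m_0=\Lambda P_j=0$, and such that $e\cdot\nabla m_0$ and $f_j-\mathcal L_{P_j}m_0$ vanish outside $\operatorname{supp}\sigma$.*

For $R\ge1$ put $A=R^4$ and $P_\theta=\sum\theta_jP_j$. With $m=Rm_0+r$, consider
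$$
\partial_sr+\mathcal Ar=\sum_j\theta_jf_j+F,\qquad
F=R^{-1}\mathcal L_{P_\theta}r+A^{-1}\big(\Delta m-\mathcal L_{\mathbb Pm}m\big). \tag{3.5}
$$

**Lemma 3.2.** *For $R$ large, (3.5) has a smooth solution $(r,\theta)$ on $[0,\infty)$ with $\Lambda r(s)=\gamma(s/A)$. Along this solution the matrix*
$$
\mathsf N(r)=\mathsf k(0)+R^{-1}\big(\langle\mathcal L_{P_j}r,w_i\rangle\big)_{i,j}
$$
*is invertible.*

These lemmas imply Theorem 1.1. With $s=At$, set
$$
y=Ae-AR^{-1}P_\theta+\mathbb Pm .
$$
The $w_i$ have zero mean, so $\Lambda y(t)=\Lambda r(At)=\gamma(t)$. By (3.5),
$$
A^{-1}\big(\partial_tm+\mathcal L_ym-\Delta m\big)=-\sigma r+R\,e\cdot\nabla m_0+\sum_j\theta_j(f_j-\mathcal L_{P_j}m_0),
$$
which vanishes outside $\operatorname{supp}\sigma$. In that region, $y=m+Ae+\nabla q$ for a smooth periodic function $q$. By (3.1) we have there
$$
\partial_ty+(y\cdot\nabla)y-\Delta y=\nabla\big(\partial_tq-\Delta q+\tfrac12|y|^2-y\cdot m\big).
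$$
Thus (1.1) holds with a smooth pressure and a smooth force supported in $\operatorname{supp}\sigma$. ∎

### 3.2 Proof of Lemma 3.1

*Step 1: an ideal family.* The map $f\mapsto\mathsf k$ is continuous from $H^{-3}$ to $W^{1,1}(0,\infty)$, and
$$
(\partial_s+1)(\mathsf k*\theta)=\mathsf k(0)\theta+(\mathsf k'+\mathsf k)*\theta .
$$
Admissibility is therefore an open condition in $H^{-3}$.

Let $\mathsf D$ be the symmetric matrix equal to $2$ on $\mathbb Re$ and to $\frac{d-2}{d-1}$ on the orthogonal complement. The map $w\mapsto\mathsf Dw$ is injective on $W$. This is clear for $d=3$. For $d=2$, the identity $\mathsf Dw=0$ gives $w=\varphi\,e^\perp$ with $e^\perp\cdot\nabla\varphi=0$. Then $\varphi$ is constant, hence zero.

We claim that $f_j^0=\rho^{-1}\mathsf Dw_j$ is admissible. Its matrix $\mathsf k(0)$ is positive definite. Let $\operatorname{Re}\lambda\ge0$ and $0\ne\alpha\in\mathbb C^N$, and set
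$$
r=(\lambda+\mathcal A)^{-1}\rho^{-1}\mathsf D^{1/2}\sum_j\alpha_jw_j\ne0 .
$$
Since $\mathcal A$ acts componentwise, the Laplace transform of $\mathsf k$ satisfies, by (3.2),
$$
\operatorname{Re}\ \bar\alpha\cdot\widehat{\mathsf k}(\lambda)\alpha=\operatorname{Re}\int\rho\,r\cdot\overline{(\lambda+\mathcal A)r}>0 .
$$
So $(\lambda+1)\widehat{\mathsf k}(\lambda)$ is invertible on the closed right half-plane.

The Paley–Wiener theorem [9, Chapter 2, Theorem 4.1] states that a matrix kernel $a\in L^1(0,\infty)$ with $\det(I+\widehat a)\neq0$ on this half-plane has an integrable resolvent kernel. Applied to $a=\mathsf k(0)^{-1}(\mathsf k'+\mathsf k)$, it gives (3.4).

*Step 2: one tube.* Take a segment $\{x_0+\tau e:0\le\tau\le\ell\}$ with both ends in $B$. Use coordinates $(\tau,x')$, with $x'\perp e$, in the tube $|x'|\le\varepsilon$ around it. For a constant vector $a$, let
$$
m=\eta(\tau)\varrho_\varepsilon(x')\,a .
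$$
Here $\varrho_\varepsilon$ is a mollifier, and $\eta\in C_c^\infty(0,\ell)$ equals $1$ except very near the ends. For small $\varepsilon$ the tube is embedded and $e\cdot\nabla m$ is supported in $B$.

For each polynomial $G(\tau)$ there is a harmonic polynomial
$$
\chi=G(\tau)-\frac{G''(\tau)}{2(d-1)}|x'|^2+O(|x'|^4),
$$
obtained by solving $\Delta\chi=0$ in powers of $|x'|^2$. On the axis, $\nabla\chi=G'e$ and $\operatorname{Hess}\chi=G''(\mathsf D-I)$. If $z$ vanishes on $B$, an integration by parts in $\tau$ gives
$$
\langle\mathcal L_{\nabla\chi}m,z\rangle=\int m\cdot\big((\operatorname{Hess}\chi)z-(\nabla\chi\cdot\nabla)z\big)
\ \xrightarrow[\varepsilon\to0]{}\ \int_0^\ell G''(\tau)\,\mathsf Da\cdot z(x_0+\tau e)\,d\tau. \tag{3.6}
$$
The convergence is uniform for $z$ bounded in $H^3\subset C^{1,1/2}$.

Choose $G''$ uniformly close to $|\Omega|\,\ell^{-1}(\rho^{-1}w_j\cdot a)(x_0+\tau e)$. Long segments in the direction $e$ equidistribute, uniformly in $x_0$. So for large $\ell$, the measure on the right of (3.6) is as close as we wish to $\rho^{-1}(w_j\cdot a)\mathsf Da$ in $H^{-3}$.

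Now use $d$ disjoint tubes, with $a$ running over an orthonormal basis. We obtain a field $m$ and functions $\chi_1,\dots,\chi_N$, harmonic near the tubes, such that
$$
(1-\sigma)\mathcal L_{\nabla\chi_j}m+\sigma f_j^0,\qquad 1\le j\le N, \tag{3.7}
$$
is close to $f^0$ in $H^{-3}$, hence admissible. We call this configuration a *bundle*.

*Step 3: invisibility.* Choose segments on distinct orbits of $e$, and then a small common radius. This gives $(N+1)^2$ disjoint bundles whose union has a connected complement meeting $B$. Divide them into $N+1$ groups of $N+1$ bundles.

Let $F_i$ be the union of the closed tubes of the $i$-th group, with $B$ removed. Let $Y_i$ be the closure in $C^1(F_i)$ of the gradients of functions harmonic near $F_i$. By Lemma 2.1, the restrictions of $\mathscr P$ are dense in $\prod_iY_i$. The closure of the restrictions of $\mathscr P\cap\ker\Lambda$ therefore has codimension at most $N$.

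It follows that $\mathscr P\cap\ker\Lambda$ is dense in at least one $Y_i$. Otherwise we would obtain $N+1$ independent functionals annihilating it, one on each factor.

Let $m^0,\dots,m^N$ be the fields of this group. After relabelling, some combination
$$
m_0=m^0+\sum_{l\ge1}\alpha_lm^l
$$
satisfies $\Lambda m_0=0$. Choose $P_j\in\mathscr P\cap\ker\Lambda$ close, in $C^1(F_i)$, to $\nabla\chi_j$ on the bundle of $m^0$ and to $0$ on the other bundles. Then $f_j=(1-\sigma)\mathcal L_{P_j}m_0+\sigma f_j^0$ is close to (3.7), hence admissible. ∎

### 3.3 Proof of Lemma 3.2

Constants below do not depend on $R$. Take $r(0)=w_*(0)$. The condition $\Lambda r(s)=\gamma(s/A)$ is then equivalent to
$$
\mathsf N(r)\theta=A^{-1}\gamma'(s/A)+\Lambda\mathcal Ar-A^{-1}\Lambda\big(\Delta m-\mathcal L_{\mathbb Pm}m\big). \tag{3.8}
$$
For large $R$, the matrix $\mathsf N(r)$ is uniformly invertible on the ball $\|r\|_{H^2}\le R^{1/2}$. There (3.8) defines $\theta$ as a smooth function of $(s,r)$.

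Equation (3.5) thus becomes a semilinear heat equation whose nonlinearity is smooth from $H^k$ to $H^{k-1}$ for every $k\ge2$. It has a smooth solution for as long as $r$ stays inside this ball. We show that it never reaches the boundary.

Inside the ball,
$$
\|F\|_{L^2}\le CR^{-1/2}|\theta|+CR^2/A .
$$
Duhamel's formula gives
$$
\gamma(s/A)=\Lambda S(s)r(0)+(\mathsf k*\theta)(s)+\int_0^s\Lambda S(s-s')F(s')\,ds'.
$$
Apply $\partial_s+1$, and use (3.4) together with the decay of $S(s)^*w_i$ in $H^1$. We get $\sup|\theta|\le C(\Gamma+\sup\|F\|_{L^2})$. For large $R$ this yields $\sup|\theta|\le C\Gamma$.

Next, take the product $(\cdot,\cdot)_2$ of (3.5) with $r$. Integration by parts gives
$$
|(\mathcal L_{P_\theta}r,r)_2|\le C|\theta|\,|r|_2^2,\qquad (\Delta r,r)_2\le-c\|r\|_{H^3}^2+C|r|_2^2 .
$$
Since $d\le3$, we have $\|R\Delta m_0-\mathcal L_{\mathbb Pm}m\|_{H^1}\le CR^2$. This term therefore contributes at most $CA^{-1}R^2\|r\|_{H^3}$. By (3.3) and Young's inequality,
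$$
\frac d{ds}|r|_2^2+c_0|r|_2^2\le C\Gamma|r|_2+C(\Gamma R^{-1}+A^{-1})|r|_2^2+CR^4/A .
$$
As $A=R^4$, we obtain $\|r\|_{H^2}\le C\Gamma<R^{1/2}/2$ for large $R$. The solution is global. ∎

## 4 No-slip walls: Proof of Theorem 1.2

### 4.1 Strategy

Write $w_i=\nabla^\perp\phi_i$ with $\phi_i$ supported in $K$, so that $\langle y,w_i\rangle=-\int\phi_i\operatorname{curl}y$. Choose a smooth open set $Q$ with $K\subset Q\Subset\Omega$, such that $\Omega\setminus\overline Q$ is connected and meets $\omega$. Take $\overline B\subset\omega\setminus\overline Q$ and set $O=\Omega\setminus\overline B$.

*A solution near the sensors.* Place $\overline\Omega$ in a large torus and extend $\gamma$ to $[-2,T]$. Apply Section 3 on this interval, with a control region disjoint from $\overline\Omega$. Then cut off the stream function of the solution outside a neighbourhood of $\overline Q$.

We obtain a smooth divergence-free field $y_*$, supported in a fixed compact subset of $O$. With $\zeta_*=\operatorname{curl}y_*$, it satisfies
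$$
\Lambda y_*=\gamma,\qquad \partial_t\zeta_*+y_*\cdot\nabla\zeta_*-\Delta\zeta_*=0\ \text{ in }Q. \tag{4.1}
$$
Moreover, the matrix
$$
\mathsf M(t)=\Big(\int\zeta_*\,P_j\cdot\nabla\phi_i\Big)_{i,j} \tag{4.2}
$$
equals $R\,\mathsf N(r)$ by (3.1), so it is invertible. The field $y_*$ still requires a force in $O\setminus Q$. We have to remove this force without changing the output.

Let $\mathcal C=\{x\in\overline\Omega:\operatorname{dist}(x,\partial\Omega)\le r_0\}$ be a thin collar, disjoint from $\overline B\cup\overline Q$ and from the support of $y_*$. Let $\varepsilon_0>0$, to be fixed in Section 4.3. By Lemma 2.1 on $\overline Q\cup\mathcal C$, we may replace the $P_j$ by elements of the space $\mathscr P$ of $\Omega$ such that
$$
\|P_j\|_{C^2(\mathcal C)}\le\varepsilon_0,
$$
while $\mathsf M^{-1}$ and its time derivatives stay bounded independently of $\varepsilon_0$.

*The vorticity equation.* Let
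$$
\mathcal V=\{\varphi\in H^1(O):\ \varphi=0\text{ on }\partial B,\ \varphi\text{ is constant on each component of }\partial\Omega\}.
$$
We say that $\partial_t\zeta-\Delta\zeta+\operatorname{div}\Phi=g$ *in $\mathcal V'$* if
$$
\int_O\big(\partial_t\zeta\,\varphi+\nabla\zeta\cdot\nabla\varphi-\Phi\cdot\nabla\varphi\big)=\int_Og\varphi\qquad\text{for all }\varphi\in\mathcal V .
$$
Every divergence-free test field in $O$ is $\nabla^\perp\varphi$ for some $\varphi\in\mathcal V$. By de Rham's theorem, a divergence-free no-slip field $y$ solves the unforced Navier–Stokes equations in $O$, with a single-valued pressure, provided that $\zeta=\operatorname{curl}y$ satisfies
$$
\partial_t\zeta-\Delta\zeta+\operatorname{div}(\zeta y)=0\quad\text{in }\mathcal V'. \tag{4.3}
$$
We shall use repeatedly that $\int_O\varphi\,a\cdot\nabla\varphi=0$ when $\varphi\in\mathcal V$ and $a$ is divergence-free and tangent to $\partial\Omega$. Energy estimates are therefore independent of the size of such a drift.

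Let $\mathcal C'$ be the collar of width $r_0/2$. Fix cut-off functions $\kappa_0,\kappa$ with values in $[0,1]$, supported in $\mathcal C'$, with $\kappa_0=1$ near $\partial\Omega$ and $\kappa=1$ near $\operatorname{supp}\kappa_0$. Fix also an open set $\Omega_0\Subset\Omega$ containing $\operatorname{supp}(1-\kappa_0)$.

The first lemma replaces the unwanted force by transport along a potential flow.

**Lemma 4.1.** *There are time-independent fields $U_n\in\mathscr P$ and functions $\zeta_n\in C^\infty([-1,T];H^1(O))$ such that*
$$
\partial_t\zeta_n-\Delta\zeta_n+\operatorname{div}\big((U_n+y_*)\zeta_n\big)=0\quad\text{in }\mathcal V', \tag{4.4}
$$
*$U_n\to0$ in $C^2(\mathcal C\cup\overline Q)$, and, for every $k$,*
$$
\zeta_n-\zeta_*\to0\quad\text{in }H^k\big(-1,T;L^4(O)\cap H^1(\mathcal C')\big).
$$

We have no bound on $U_n$ elsewhere. The second lemma restores the wall condition and the constraint, with estimates that do not involve the size of $U_n$.

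Fix $\mu\in C_c^\infty(B)$ with integral one. For a function $f$ on $O$, extended by zero, let $\mathcal Bf$ be the divergence-free tangent field on $\Omega$ with curl $f-\mu\int f$ and zero circulation along each component of $\partial\Omega$. The operator $\mathcal B$ gains one derivative.

Write $H^k_tY$ for the functions in $H^k((-\infty,T);Y)$ which vanish for $t\le-1$. Let $\mathcal X$ be the space of triples $X=(\xi,b,\theta)$ with $\operatorname{div}b=0$ and
$$
\xi\in H_t^2\mathcal V,\quad b\in H_t^2L^2(\Omega)\cap H_t^1H^2(\Omega),\quad \beta:=\operatorname{curl}b\in H_t^2L^2(\Omega_0),\quad\theta\in H_t^2\mathbb R^N .
$$
Let $\mathcal Y$ be the space of data
$$
E\in H_t^3L^2(O)\cap H_t^1H^1(\mathcal C'),\quad Z\in H_t^2H^2(\mathcal C'),\quad F_0\in H_t^1H^1(\Omega),\quad F_1\in H_t^2L^2(O).
$$
We require $Z$ to be divergence-free and tangent to $\partial\Omega$ with zero circulations, and $F_0$ to be supported in $\operatorname{supp}\kappa_0$.

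**Lemma 4.2.** *If $\varepsilon_0$ is small enough, then for all data in $\mathcal Y$ the system*
$$
\begin{cases}
v=P_\theta+\mathcal B\big(E+\xi-(1-\kappa)\beta\big)+b,\qquad v=Z\ \text{ on }\partial\Omega,\\[2pt]
\partial_tb-\Delta b+\nabla\pi=F_0\quad\text{in }\Omega,\\[2pt]
\partial_t\xi-\Delta\xi+\operatorname{div}\big((U_n+y_*)\xi+\zeta_*v+F_1\big)=[\Delta,\kappa]\beta\quad\text{in }\mathcal V',\\[2pt]
\int(E+\xi)\phi_i=0,\qquad 1\le i\le N,
\end{cases} \tag{4.5}
$$
*has a unique solution in $\mathcal X$. The solution operator is bounded uniformly in $n$.*

Theorem 1.2 follows from these lemmas by a contraction argument, given in Section 4.4.

### 4.2 Proof of Lemma 4.1

Let $\vartheta(t)$ be smooth, zero near $t=-2$ and equal to $1$ for $t\ge-1$. Put $\tilde\zeta=\vartheta\zeta_*$ and $g=\vartheta'\zeta_*$. We work on $(-2,T)$ and fix $\delta\in(0,1)$. The constants $C$ and $M$ depend neither on $\delta$ nor on $n$.

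*Step 1: geometry.* In $O\setminus(\mathcal C\cup Q)$ choose finitely many disjoint closed cells. Each is either a disc disjoint from $\overline Q$ or a small box resting on an arc of $\partial Q$. We require that:

* each cell has area less than $\delta/2$, and $\tilde\zeta(t,\cdot)$ oscillates by at most $\delta$ on it for every $t$;
* the cells cover $O\setminus(\mathcal C\cup Q)$ up to area $\delta$, and cover $\partial Q$ up to length $\delta$.

Join each cell, and each component of $\mathcal C$, to a point of $B$ by disjoint arcs. These arcs avoid $\overline Q$, $\mathcal C$ and the cells, except at their starting points. This is possible because a slit with one free end does not disconnect a domain.

Thickening slightly within $\overline\Omega\setminus\overline Q$, we obtain relatively open sets $D_0,\dots,D_J$ with disjoint closures. The set $D_0$ contains $\mathcal C$ and its arcs, and $|D_0\setminus\mathcal C|\le\delta$. For $j\ge1$, the set $D_j$ surrounds one cell and its arc, and $|D_j|\le\delta$. The set $(B\cup\bigcup_jD_j)\setminus\mathcal C$ is connected. Put $D=O\cap\bigcup_jD_j$.

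Pick a point $x_j$ in the $j$-th cell and set
$$
c(t,x)=\sum_{j\ge1}\tilde\zeta(t,x_j)\eta_j(x).
$$
The smooth cut-offs $\eta_j$ take values in $[0,1]$, equal $1$ near $\overline{D_j}$, and have disjoint supports avoiding $\overline{D_0}$. Thus $\nabla c=0$ on $D$, and each $\partial_t^kc$ is bounded independently of $\delta$.

Let $\Pi_n$ be the union of $\mathcal C$ and of finitely many disjoint closed discs in $D\setminus\mathcal C$, with $|D\setminus\Pi_n|\le1/n$. Let
$$
\Sigma=\overline\Omega\setminus\Big(B\cup\bigcup_jD_j\Big)\supset\overline Q .
$$
The compact sets $\Sigma$ and $\Pi_n$ are disjoint, and their union has connected complement. Lemma 2.1 gives $U_n\in\mathscr P$ with a potential $h_n$ such that
$$
\|h_n\|_{C^3(\Sigma)}+\|h_n+n\|_{C^3(\Pi_n)}\le1/n. \tag{4.6}
$$
Define $\zeta_n$ by
$$
\partial_t\zeta_n-\Delta\zeta_n+\operatorname{div}\big((U_n+y_*)\zeta_n\big)=g\ \text{ in }\mathcal V',\qquad \zeta_n-c\in\mathcal V,\qquad\zeta_n(-2)=0 .
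$$
It is smooth in time and satisfies (4.4) for $t\ge-1$.

*Step 2: uniform bounds.* For $l\ge\sup|c|$, the truncations $(\pm\zeta_n-l)_+$ belong to $\mathcal V$. The maximum principle therefore holds, and gives $|\zeta_n-c|\le M$.

The derivative $\partial_t^k\zeta_n$ solves the same equation with boundary value $\partial_t^kc$ on $\partial B$ and source
$$
\partial_t^kg-\operatorname{div}\sum_{j<k}\binom kj\partial_t^{k-j}y_*\,\partial_t^j\zeta_n .
$$
Test this equation with $(\pm\partial_t^k\zeta_n-\sup|\partial_t^kc|)_+^{q-1}$. The drift drops out, and induction on $k$ gives
$$
\|\partial_t^k\zeta_n\|_{L^\infty(-2,T;L^q(O))}\le C_{k,q},\qquad 2\le q<\infty. \tag{4.7}
$$

*Step 3: the barrier.* Since $h_n$ is harmonic in $O$,
$$
(-\Delta+\nabla h_n\cdot\nabla)\,e^{h_n}=0 .
$$
Put $\Theta=2M(1-\kappa)e^{h_n}$. By (4.6), for large $n$:

* $|(-\Delta+U_n\cdot\nabla)\Theta|\le Ce^{-n}$ in $O$;
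* $\Theta>M$ on $\Sigma$, and $\Theta=0$ near $\partial\Omega$;
* $\min(\Theta,M)\to0$ in $L^2(D)$ as $n\to\infty$.

The functions
$$
\varphi^\pm_n=\big(\pm(\zeta_n-c)-\Theta\big)_+\mathbf 1_D
$$
therefore belong to $\mathcal V$. Test the equation with $\varphi=\varphi_n^\pm$. Since $\nabla c=0$ on $D$,
$$
\frac12\frac d{dt}\|\varphi\|_{L^2}^2+\|\nabla\varphi\|_{L^2}^2\le\int_D|g-\partial_tc|\,\varphi+\int_D\Theta\,y_*\cdot\nabla\varphi+Ce^{-n}\|\varphi\|_{L^2}.
$$
We have $\Theta\le M$ wherever $\varphi>0$. The middle term is thus $o(1)\|\nabla\varphi\|_{L^2}$ as $n\to\infty$.

The function $g-\partial_tc$ is bounded and vanishes on $\mathcal C$. For $j\ge1$, $\varphi$ vanishes on the boundary of $D_j\cap O$, so
$$
\int_{D_j\cap O}\varphi\le C|D_j|\,\|\nabla\varphi\|_{L^2(D_j\cap O)} .
$$
On $D_0\setminus\mathcal C$ we use the Cauchy–Schwarz inequality and Poincaré's inequality in $\mathcal V$. As $\sum_{j\ge1}|D_j|^2\le C\delta$, the first term is at most $C\delta^{1/2}\|\nabla\varphi\|_{L^2}$. Consequently
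$$
\limsup_n\|\varphi_n^\pm\|_{L^2(-2,T;\mathcal V)}\le C\delta^{1/2},\qquad
|\zeta_n-c|\le\varphi_n^++\varphi_n^-+\min(\Theta,M)\ \text{ on }D. \tag{4.8}
$$

*Step 4: the region $Q$.* In $O$, the gradient of $c$ is supported in $\Sigma$, where $U_n\to0$. For fixed $\delta$, the energy estimate therefore bounds $\zeta_n-c$ in $L^2(-2,T;\mathcal V)$.

Along any subsequence, extract weak limits $\zeta_\infty$ and $\varphi_\infty^\pm$. By (4.8),
$$
|\zeta_\infty-c|\le\varphi_\infty^++\varphi_\infty^-\quad\text{on }D .
$$
The functions $\varphi_\infty^\pm$ belong to $L^2(-2,T;H^1(O))$ and vanish in $Q$. Taking traces, we get $\zeta_\infty=c$ on the arcs of $\partial Q$ covered by the cells.

By (4.1), $\zeta_\infty-\tilde\zeta$ solves in $Q$ the homogeneous equation with the fixed smooth drift $y_*$ and zero initial value. Its boundary values are bounded by $C$, and by $\delta$ outside a set of length $\delta$. Duality with the backward Dirichlet problem gives
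$$
\|\zeta_\infty-\tilde\zeta\|_{L^2((-2,T)\times Q)}\le C\|\zeta_\infty-\tilde\zeta\|_{L^2((-2,T)\times\partial Q)}\le C\delta^{1/2}.
$$
Since $U_n$ is bounded on $Q$, the convergence to $\zeta_\infty$ is strong in $L^2((-2,T)\times Q)$ by the Aubin–Lions lemma. Together with (4.8) and the choice of the cells, this proves
$$
\limsup_n\|\zeta_n-\tilde\zeta\|_{L^2((-2,T)\times O)}\le C\delta^{1/2}.
$$

Let $\delta\to0$ and take a diagonal sequence. Interpolation with (4.7) gives convergence in $H^k(-2,T;L^4(O))$ for every $k$.

Finally, on $\mathcal C$ each $\partial_t^k\zeta_n$ solves the homogeneous equation with the bounded drift $U_n$, and tends to zero in $L^2$. A local energy estimate, with a cut-off equal to $1$ on $\mathcal C'$, gives convergence to zero in $L^2(-2,T;H^1(\mathcal C'))$. ∎

### 4.3 Proof of Lemma 4.2

For $\lambda\ge1$, give $H_t^kY$ the norm $\|e^{-\lambda t}\partial_t^kf\|_{L^2(-1,T;Y)}$. Then
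$$
\|f\|_{H_t^{k-1}Y}\le\lambda^{-1}\|f\|_{H_t^kY},
$$
and the usual $L^2$ estimates for the heat and Stokes equations hold uniformly in $\lambda$. Let $\mathfrak d$ be the norm of the data, let $\Omega_1=\{\kappa\ne1\}$, and set
$$
\begin{aligned}
\mathfrak h&=\|b\|_{H_t^2L^2}+\|b\|_{H_t^1H^2}+\|\beta\|_{H_t^2L^2(\Omega_0)}+\|\theta\|_{H_t^2},\\
\mathfrak l&=\|\xi\|_{H_t^2L^2}+\|\xi\|_{H_t^1\mathcal V}+\|\beta\|_{H_t^2L^2(\Omega_1)} .
\end{aligned}
$$
Given $(\xi,b,\theta)$ with $\mathfrak h+\mathfrak l<\infty$, we define a new triple $(\hat\xi,\hat b,\hat\theta)$. Put $Y=\mathcal B(E+\xi-(1-\kappa)\beta)$. Since $1-\kappa$ vanishes near $\operatorname{supp}\kappa_0$, elliptic regularity gives
$$
\|Y\|_{H_t^2H^1(\Omega)}+\|Y\|_{H_t^1H^2(\operatorname{supp}\kappa_0)}\le C(\mathfrak l+\mathfrak d).
$$

*The wall.* Let $\hat b$ solve the Stokes system with force $F_0$ and boundary value $Z-P_\theta-Y$. Lift this value by cutting off its stream function near the wall. Maximal regularity, applied to $\partial_t\hat b$, yields
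$$
\|\hat b\|_{H_t^2L^2}+\|\hat b\|_{H_t^1H^2}\le C(\varepsilon_0\mathfrak h+\mathfrak l+\mathfrak d).
$$
The curl $\hat\beta\in H_t^1H^1$ solves the heat equation with source $\operatorname{curl}F_0\in H_t^1L^2$. Interior maximal regularity gives the same bound for $\|\hat\beta\|_{H_t^2L^2(\Omega_0)}$.

Take $\chi\in C_c^\infty(\Omega_0)$ equal to $1$ on $\Omega_1$ and zero on $\operatorname{supp}\kappa_0$. Then $(\partial_t-\Delta)(\chi\hat\beta)=-[\Delta,\chi]\hat\beta$, and the energy estimate gives
$$
\lambda^{1/2}\|\hat\beta\|_{H_t^2L^2(\Omega_1)}\le C\|\hat\beta\|_{H_t^2L^2(\Omega_0)}. \tag{4.9}
$$

*The constraint.* Define $\hat\theta$ by
$$
(\mathsf M\hat\theta)_i=-\int\phi_i\,\partial_tE-\int\xi\big(\Delta\phi_i+(U_n+y_*)\cdot\nabla\phi_i\big)-\int\big(\zeta_*(Y+\hat b)+F_1\big)\cdot\nabla\phi_i. \tag{4.10}
$$
The fields $U_n$ are uniformly bounded on the supports of the $\phi_i$. Hence
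$$
\hat{\mathfrak h}\le C_1(\varepsilon_0\mathfrak h+\mathfrak l+\mathfrak d), \tag{4.11}
$$
with $C_1$ independent of $\varepsilon_0$, $\lambda$ and $n$. We now fix $\varepsilon_0=1/(4C_1)$, and with it the $P_j$.

*The interior.* Let $\hat\xi$ solve the third equation of (4.5), with $v=P_{\hat\theta}+Y+\hat b$ and with $\hat\beta$ in place of $\beta$. The field $U_n$ does not depend on time, so it drops out of the energy estimate for $\partial_t^2\hat\xi$. The terms containing time derivatives of $y_*$ are absorbed for large $\lambda$. Moreover,
$$
\|[\Delta,\kappa]\hat\beta\|_{\mathcal V'}\le C\|\hat\beta\|_{L^2(\Omega_1)} .
$$
Together with (4.9), this gives
$$
\lambda^{1/2}\,\hat{\mathfrak l}+\|\hat\xi\|_{H_t^2\mathcal V}\le C_2(\hat{\mathfrak h}+\mathfrak l+\mathfrak d), \tag{4.12}
$$
with $C_2$ independent of $\lambda$ and $n$.

By (4.11)–(4.12), for large $\lambda$ our affine map is a contraction for the norm $\mathfrak h+4C_1\mathfrak l$, uniformly in $n$. Its fixed point belongs to $\mathcal X$ by (4.12), and satisfies the first three lines of (4.5).

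Test the third line with $\phi_i$ and use (4.2). This shows that (4.10) is equivalent to $\frac d{dt}\int(E+\xi)\phi_i=0$, which is the last line of (4.5). ∎

### 4.4 End of the proof of Theorem 1.2

Let $\vartheta_1(t)$ be smooth, zero near $t=-1$ and equal to $1$ on $[0,T]$. We solve (4.5) with
$$
E=\vartheta_1(\zeta_n-\zeta_*),\qquad Z=-\vartheta_1U_n,\qquad F_0=-\kappa_0\Phi^\perp,\qquad F_1=(1-\kappa_0)\Phi-\zeta_*v,
$$
where
$$
\zeta=\zeta_n+\xi+\kappa\beta,\qquad \Phi=\zeta v+\kappa\beta\,U_n .
$$
Let $\varepsilon_n\to0$ bound the quantities which tend to zero in Lemma 4.1, for $k=3$. Elliptic regularity and the Sobolev embeddings give
$$
\|v\|_{H_t^1H^2(\operatorname{supp}\kappa_0)}+\|v\|_{H_t^1L^\infty(\Omega)}+\|v\|_{H_t^2L^4(\operatorname{supp}(1-\kappa_0))}\le C(\|X\|_{\mathcal X}+\varepsilon_n).
$$
For the last norm we used the bound on $\beta$ in $H_t^2L^2(\Omega_0)$.

We estimate $F_0$ through the product rule $H_t^1H^2\cdot H_t^1H^1\subset H_t^1H^1$. Since $\kappa_0\zeta_*=0$,
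$$
F_1=(1-\kappa_0)\big[(\zeta_n-\zeta_*+\xi)v+\kappa\beta v+\kappa\beta U_n\big].
$$
In the first product, both factors have two time derivatives in $L^2_tL^4$. In the second, the three terms of $\partial_t^2(\beta v)$ lie respectively in
$$
L_t^2L^2\cdot L_t^\infty L^\infty,\qquad L_t^2L^4\cdot L_t^\infty L^4,\qquad L_t^\infty L^4\cdot L_t^2L^4 .
$$
In the third, $U_n$ is small on $\operatorname{supp}\kappa$. Therefore
$$
\|F_0\|_{H_t^1H^1}+\|F_1\|_{H_t^2L^2}\le C(\|X\|_{\mathcal X}+\varepsilon_n)^2 .
$$
The same estimates bound the Lipschitz constant of $X\mapsto(F_0,F_1)$ by $C(\varrho+\varepsilon_n)$ on the ball of radius $\varrho$. By Lemma 4.2 and the contraction principle, the nonlinear system has a solution $X=O(\varepsilon_n)$ for large $n$. Fix such an $n$.

The system is causal, its coefficients are smooth in time, and the data vanish near $t=-1$. Backward difference quotients of $X$ thus solve a linearized system with bounded right-hand sides, and this system is invertible by the same smallness. By induction, all time derivatives of $X$ belong to $\mathcal X$.

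On $[0,T]$, set
$$
y=U_n+y_*+v .
$$
This field is divergence-free and vanishes on $\partial\Omega$, and its curl in $O$ is $\zeta$. The last line of (4.5) gives $\Lambda y=\Lambda y_*=\gamma$.

The field $b$ has zero circulations, because $Z$, $P_\theta$ and the range of $\mathcal B$ do. Testing its equation with $\nabla^\perp(\kappa\varphi)$, for $\varphi\in\mathcal V$, therefore gives
$$
\partial_t(\kappa\beta)-\Delta(\kappa\beta)+\operatorname{div}(\kappa_0\Phi)=-[\Delta,\kappa]\beta\quad\text{in }\mathcal V'.
$$
Add (4.4) and the equation of $\xi$. Since $\kappa y_*=0$, we obtain (4.3). So $y$ solves the unforced Navier–Stokes equations in $O$.

Stationary Stokes regularity, applied to $y$ and its time derivatives, shows that the velocity and the pressure are smooth on $[0,T]\times(\overline\Omega\setminus\overline B)$. Finally, multiply the stream function and the pressure by a cut-off which vanishes near $\overline B$ and equals $1$ outside a compact subset of $\omega\setminus K$. This gives a smooth controlled trajectory with the same output. ∎

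## 5 Further comments

### 5.1 Boundary controls

In (S2), the domain can be enlarged across any open arc of $\partial\Omega$, with $\omega$ placed in the added part. Theorem 1.2 therefore also holds for a Dirichlet control on that arc, with no-slip on the rest of the boundary.

Similarly, restricting the solutions of Theorem 1.1 gives exact tracking in bounded smooth domains of $\mathbb R^3$, when the control acts on the whole boundary and the elements of $W$ are compactly supported.

### 5.2 The initial time

Assume (S2) with $K\cap\overline\omega=\emptyset$, and let $y$ be a strong solution starting from rest, with vorticity $\zeta$. For a cut-off $\chi$ supported in $\Omega\setminus\overline\omega$, the local energy estimate reads
$$
\|\chi\zeta(t)\|_{L^2}^2\le C\int_0^t(1+\|y\|_{L^\infty})\,\|\zeta\|_{L^2(\operatorname{supp}\chi)}^2 .
$$
Since $y\in L^2(0,T;L^\infty)$, iteration with nested cut-offs gives $\mathbb P_Wy(t)=O(t^k)$ for every $k$. A preparation time is thus necessary in Corollary 1.3, even when $w_*(0)=\mathbb P_Wy_0$.

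### 5.3 Open problems

We have not treated three-dimensional domains with no-slip walls. Section 4 relies on estimates independent of the potential flow, and vortex stretching invalidates our proof of them.

The assumption on $K$ in (S2) is what keeps $U_n$ bounded in (4.10). The zero-mean assumption in (S1) makes the stream $Ae$ invisible to the sensors. We do not know whether either is necessary.

Simultaneous linear constraints on the control, as in [5], and the cost of tracking are also left open.
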